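\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\bar{\varepsilon}}
\newcommand{\Ai}{\operatorname{Ai}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{\textbf{Drift estimation for fractional stochastic heat equations: the best Berry-Ess\'een bound over all estimators}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We ask how close to Gaussian the error of a drift estimator can be when $N$ Fourier modes of a fractional stochastic heat equation are observed on $[0,T]$. The Wasserstein or total variation distance to the efficient normal law, taken uniformly over an interval of parameters, is minimized over all estimators. The first part of the paper gives lower bounds, and the second constructs an estimator that attains them. If the error is normalized by the exact eigenvalue sum and $T$ is fixed, the known rate of the maximum likelihood estimator (MLE) cannot be improved. Under the usual normalization by a power of $N$, it can. For the classical heat equation in dimension $d$, the MLE then has rate $N^{-1/d}$. The best rate for $d=1$ is $N^{-k}$, with an integer $k\geq2$ that jumps as $T$ grows. For $d\geq2$ it is $\exp(-(c+o(1))N^{1-1/d}\log N)$, and we compute $c$ from the volume and the perimeter of the domain. The constant comes from a sharp finite-order version of Marcinkiewicz's theorem.

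\section{Introduction}

We study the estimation of the drift parameter $\theta>0$ in
\begin{equation}\label{SPDE}
\left\{
\begin{array}{l}
dY_\theta(t,\cdot)=-\theta(-\Delta)^\alpha Y_\theta(t,\cdot)\,dt+\sum\limits_{j\geq1}\delta_j^{-\gamma}e_j\,dw_j(t),\\[2mm]
Y_\theta(0,\cdot)=0,
\end{array}
\right.
\end{equation}
on a bounded smooth domain $G\subset\R^d$, with $\alpha>0$ and $2\gamma>d$. The $w_j$ are independent standard Brownian motions, and $(\delta_j^2,e_j)$ are the Dirichlet eigenpairs of $-\Delta$ in increasing order. By Weyl's law, $\delta_j^2\sim\bar\sigma j^{2/d}$, where $\bar\sigma=4\pi^2(\Omega_d|G|)^{-2/d}$ and $\Omega_d$ is the volume of the unit ball.

Put $\lambda_j=\delta_j^{2\alpha}$. The rescaled Fourier modes $v_j=\delta_j^\gamma(Y_\theta,e_j)$ solve
\[
dv_j(t)=-\theta\lambda_jv_j(t)\,dt+dw_j(t),\qquad v_j(0)=0.
\]
We observe $v_1,\dots,v_N$ on $[0,T]$. Their law $\PP_\theta$ is defined for every real $\theta$, and
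\begin{equation}\label{lik}
\frac{d\PP_\theta}{d\PP_0}=e^{\theta\xi_T-\theta^2B_T/2},\qquad
\xi_t=-\sum_{j=1}^N\lambda_j\int_0^tv_j\,dv_j,\qquad
B_t=\sum_{j=1}^N\lambda_j^2\int_0^tv_j^2\,ds.
\end{equation}
The MLE is $\hat\theta_{T,N}=\xi_T/B_T$. Its central limit theorem \cite{HR,Ci,CDK} states that $\sqrt{b/\theta}\,(\hat\theta_{T,N}-\theta)$ converges in law to $Z\sim\mathcal N(0,1)$. Here $b$ is the eigenvalue sum $a$ or, when $N\to\infty$, its customary Weyl equivalent $b_*$:
\[
a:=\frac T2\sum_{j=1}^N\lambda_j,\qquad b_*:=\frac{d\,\bar\sigma^\alpha}{2d+4\alpha}\,TN^{1+2\alpha/d}.
\]
Douissi and Alshahrani \cite[Theorem 2]{DA} obtained a rate in this theorem. For fixed $T$ it reads
\begin{equation}\label{DA}
d_W\Big(\sqrt{a/\theta}\,(\hat\theta_{T,N}-\theta),Z\Big)\leq C\max\big(N^{-2\alpha/d},N^{-\alpha/d-1/2}\big).
\end{equation}
Kolmogorov and Wasserstein bounds for the classical heat equation are in \cite{KP,EAA}. In this literature a bound is called optimal when it is sharp for the estimator under study. We are not aware of any work that asks whether another estimator could be closer to the same Gaussian law.

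We therefore fix $\Theta=[\theta_1,\theta_2]$ with $0<\theta_1<\theta_2$, let $\mathrm d$ be either $d_W$ or $d_{TV}$, and study
\[
\RR(b):=\inf_\vartheta\ \sup_{\theta\in\Theta}\ \mathrm d\Big(\sqrt{b/\theta}\,(\vartheta-\theta),Z\Big).
\]
The law of $\vartheta$ is taken under $\PP_\theta$. The infimum runs over all measurable functions of the observations, including those that use only a time grid.

Section 2 contains the tools from the moment problem. By Marcinkiewicz's theorem \cite{Mar}, no probability law has a cubic cumulant generating function; stable versions are proved in \cite{MS,EF}. We need to know up to which order the moments of such a function can be realized. Proposition \ref{tau} gives the sharp asymptotics.

Section 3 states the main result, Theorem \ref{main}, and proves its lower bounds. There are four regimes, determined by the relative excess $\eps$ of the Fisher information over $b/\theta$. For $b=a$ and fixed $T$, the rate \eqref{DA} is optimal among all estimators. For $b=b_*$, the boundary term in Weyl's law contributes positively to $\eps$, and a phase transition occurs at $d+2\alpha=3$; see Corollary \ref{cor} and Example \ref{ex}. The lower bounds start from the Bayesian proof of H\'ajek's convolution theorem (\cite{Ha}, \cite[Chapter 8]{vdV}). The closest general results we know are the second-order bounds of Pfanzagl \cite{Pf} and the Gaussian approximation of experiments of Mammen \cite{Mam}, which concern errors of the classical order $b^{-1/2}$.

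Section 4 proves the upper bounds. We use a linear stopping rule, a standard device of sequential analysis \cite{KS}, to extract an exactly inverse Gaussian statistic. We then add a small correction with prescribed moments. Replacing an exact signed transformation by a Markov kernel is also the idea of \cite{LBP}, and Gauss quadrature is used to imitate a Gaussian law in \cite{WV}.

\section{Elements of the moment problem}

The positive constants $c,C$ may change from line to line. In statements about sequences, they do not depend on the position in the sequence, hence not on the integer $n$ below, and inequalities are asserted from some rank on. We write $u\asymp v$ if $cv\leq u\leq Cv$.

Let $n\geq1$. We identify a real symmetric power series $K(z,w)$ with the matrix of its coefficients of $z^jw^l$, $0\leq j,l\leq n$. We write $K\succeq0$ if this matrix is positive semidefinite. Equivalently, $K$ is a sum of terms $f(z)f(w)$ modulo $z^{n+1}$ and $w^{n+1}$. This property is therefore preserved by sums, products and exponentials. The identity matrix is $\II=\sum_{j\leq n}(zw)^j$. By Cauchy's estimates,
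\begin{equation}\label{cauchy}
|K|\leq A\text{ on the closed unit bidisc}\quad\Longrightarrow\quad\pm K\preceq(n+1)A\,\II.
\end{equation}

For a real series $F$, let $H_n(F)=\big(F^{(j+l)}(0)/(j!\,l!)\big)_{j,l\leq n}$ be the matrix of $F(z+w)$. We call $F$ \textbf{$n$-positive} if $H_n(F)\succeq0$. Products and real dilations of $n$-positive series are $n$-positive. So are $e^{pz}$ for real $p$ and $e^{pz^2}$ for $p\geq0$.

We recall \textbf{Gauss quadrature} \cite[Chapter 9]{Sch}. If $F(0)=1$ and $H_{n-1}(F)$ is positive definite, there is a unique probability measure $\nu$ with $n$ atoms whose moments of order $j<2n$ are $F^{(j)}(0)$. It depends continuously on these moments. In $L^2(\nu)$ the function $v^n$ equals its projection on the polynomials of lower degree, so
\begin{equation}\label{gauss}
\int v^{2n}\,d\nu=(n!)^2\,\mathbf h^\top H_{n-1}(F)^{-1}\mathbf h,\qquad
\mathbf h=\Big(\frac{F^{(n+j)}(0)}{n!\,j!}\Big)_{j<n}.
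\end{equation}

Define the nondecreasing sequence of \textbf{thresholds}
\[
\tau_n:=\inf\big\{x>0:\ e^{x(z^2-z^3)/2}\text{ is $n$-positive}\big\}.
\]
Dilation and multiplication by a Gaussian factor show that, for $p>0$ and $p'\neq0$,
\begin{equation}\label{scale}
e^{(pz^2-p'z^3)/2}\text{ is $n$-positive}\quad\Longleftrightarrow\quad p^3/p'^2\geq\tau_n.
\end{equation}
The standardized moments of $e^{x(z^2-z^3)/2}$ begin with $1,0,1,s,3,10s,15+10s^2$, where $s^2=9/x$. Their Hankel determinants are $1$, $1$, $2-s^2$ and $12-24s^2-9s^4$. Hence
\[
\tau_1=0,\qquad\tau_2=\tfrac92,\qquad\tau_3=\tfrac92\big(2+\sqrt7\big).
\]

\begin{proposition}\label{tau}
All the $\tau_n$ are finite, and $\tau_n\sim864\,n/\pi^2$ as $n\to\infty$.
\end{proposition}

The proof is in the Appendix. In probabilistic terms, the supremum of the skewness over all laws whose cumulants of orders $4,\dots,2n$ vanish is asymptotic to $\pi/\sqrt{96n}$. The next lemma shows that the thresholds are stable under perturbation, even when $n$ grows.

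\begin{lemma}\label{stab}
Consider a sequence of triples $(n,x,F)$ with $n\geq1$, $x\asymp n$ and $F=e^{x\Phi}$. Assume that $\Phi$ is a real series with $\Phi(0)=0$ and that, on every fixed disc, $\Phi$ is eventually analytic and tends uniformly to $(z^2-z^3)/2$.
\begin{itemize}
\item[(a)] If $\limsup\tau_n/x<1$, then $H_n(F)\succeq c^n\II$.
\item[(b)] If $\liminf\tau_n/x>1$, then $H_n(F)$ has an eigenvalue below $-c^n$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a small $\eta>0$ and put $\Psi=\Phi-(z^2-z^3)/2=\sum_m\psi_mz^m$.

\emph{Step 1: the series $F_\pm=\exp(x(\eta z^2/2\pm\Psi))$ are $n$-positive.} Fix a constant $\rho$ with $\rho^2\geq4n/(\eta x)$. Then $\iota:=\sum_m|\psi_m|(2\rho)^m$ tends to $0$. The kernel $\Psi(z+w)-\Psi(z)-\Psi(w)$ is divisible by $zw$. After dilation by $\rho$, the absolute values of its coefficients sum to at most $\iota$. Thus
\[
\pm\big(\Psi(z+w)-\Psi(z)-\Psi(w)\big)\succeq-\iota\sum_{j\geq1}(zw/\rho^2)^j.
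\]
It follows that $F_\pm(z+w)=F_\pm(z)F_\pm(w)e^{K_\pm(z,w)}f(zw)$, where $K_\pm\succeq0$ and
\[
f(u)=\sum_mf_mu^m=\exp\Big(\eta xu-\iota x\sum_{j\geq1}(u/\rho^2)^j\Big).
\]
It remains to check that $f_0,\dots,f_n$ are positive. We show by induction that $f_{m+1}\geq\frac{\eta x}{2n}f_m>0$ for $m<n$. The induction hypothesis gives $f_{m+1-j}\leq(\rho^2/2)^{j-1}f_m$ for $j\geq1$, and therefore
\[
(m+1)f_{m+1}=\eta xf_m-\iota x\sum_{j=1}^{m+1}j\rho^{-2j}f_{m+1-j}\geq x(\eta-4\iota\rho^{-2})f_m\geq\tfrac12\eta xf_m.
\]

\emph{Step 2: a Gaussian factor creates a margin.} Let $F_0$ be a real series with $F_0(0)=1$ and $|\log F_0|\leq Cn$ on $|z|\leq2$. Put $F_1=F_0e^{\eta xz^2/2}$. We claim that, for any $\iota\in[0,1]$,
\begin{equation}\label{margin}
H_n(F_0)\succeq-\iota\II\quad\Longrightarrow\quad H_n(F_1)\succeq(c^n-\iota C^n)\II.
\end{equation}
The Schur complement of the entry $(0,0)$ gives
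\[
F_0(z+w)+\iota\II\succeq(F_0(z)+\iota)(F_0(w)+\iota)/(1+\iota).
\]
By \eqref{cauchy}, $F_0(z+w)\succeq F_0(z)F_0(w)-\iota C^n\II$. Multiplying by $e^{\eta x(z+w)^2/2}\succeq0$ and using \eqref{cauchy} again, we get
\[
F_1(z+w)\succeq F_1(z)F_1(w)e^{\eta xzw}-\iota C^n\II.
\]
We have $e^{\eta xzw}\succeq c^n\II$, because $(\eta x)^j/j!\geq(\eta x/n)^j$ for $j\leq n$. Also $\II/(F_1(z)F_1(w))\preceq C^n\II$ by \eqref{cauchy}, so $F_1(z)F_1(w)\II\succeq C^{-n}\II$. This proves \eqref{margin}.

\emph{Step 3.} For (a), choose $\eta$ with $(1-2\eta)^3x\geq\tau_n$. Then $F_0=e^{x((1-2\eta)z^2-z^3)/2}F_+$ is $n$-positive and $F_1=F$. Apply \eqref{margin} with $\iota=0$.

For (b), choose $\eta$ with $(1+2\eta)^3x<\tau_n$. Suppose that $H_n(F)\succeq-(c/C)^n\II$, with the constants of \eqref{margin}. Then $Fe^{\eta xz^2/2}F_-=e^{x((1+2\eta)z^2-z^3)/2}$ is $n$-positive, which contradicts \eqref{scale}.
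\end{proof}

The distances $d_W$ and $d_{TV}$ do not control high moments. The following lemma lets us work with characteristic functions instead.

\begin{lemma}\label{interp}
Let $F$ be a real series, analytic and bounded by $A$ on $|z|\leq4$, and let $0<h\leq1$. Suppose that a characteristic function $\chi$ satisfies $|F(\ii t)-\chi(t)|\leq\iota$ for $|t|\leq2h$. Then, with an absolute constant $C$,
\[
H_n(F)\succeq-C^n\big(\iota h^{-2n}+Ah^n\big)\II.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be Lagrange interpolation at the points $z_l=\ii hl/n$, $|l|\leq n$, and let $P(z)=\prod_l(z-z_l)$. For $f$ analytic on $|z|\leq2$, Hermite's formula reads
\[
f(z)-\Pi f(z)=\frac{P(z)}{2\pi\ii}\oint_{|\zeta|=2}\frac{f(\zeta)\,d\zeta}{P(\zeta)(\zeta-z)}.
\]
On the contour $|P|\geq1$, and the coefficients of $P$ of order at most $n$ are bounded by $2^{2n+1}h^n$. So those of $f-\Pi f$ are bounded by $C^nh^n\sup|f|$. Interpolating $F(z+w)$ in both variables therefore changes each entry of $H_n(F)$ by at most $C^nAh^n$.

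Let $c_{jl}$ be the coefficient of $z^j$ in the $l$-th Lagrange basis polynomial. Then $c_{j,-l}=\overline{c_{jl}}$. Since $(n+l)!\,(n-l)!\geq(n/e)^{2n}$, we also have $|c_{jl}|\leq(2e)^{2n}h^{-j}$. The entries of the interpolated matrix are
\[
\sum_{l,l'}c_{jl}\,\overline{c_{j'l'}}\,F(z_l-z_{l'}),\qquad j,j'\leq n.
\]
Replacing $F(\ii t)$ by $\chi(t)$ changes them by at most $C^n\iota h^{-2n}$ and produces a positive semidefinite Hermitian matrix.
\end{proof}

\section{Berry-Ess\'een bounds for all estimators when $N$ and/or $T$ are large}

By It\^o's formula, $\xi_T=a-Q_T$ with $Q_T=\frac12\sum_{j\leq N}\lambda_jv_j(T)^2$. Under $\PP_\theta$, the process $\xi-\theta B$ is a martingale with bracket $B$. Hence the Fisher information $I(\theta)=\E_\theta B_T$ satisfies
\begin{equation}\label{info}
\theta I(\theta)=a-\frac1{4\theta}\sum_{j=1}^N\big(1-e^{-2\theta\lambda_jT}\big)=a-\frac N{4\theta}+O(1),
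\end{equation}
uniformly for $\theta\in\Theta$ and $T\geq T_0>0$.

Both $Q_T$ and $B_T$ are weighted sums of independent $\chi_1^2$ variables. The weights of $Q_T$ are at most $1/(4\theta)$. Those of $B_T$ are at most $\theta^{-2}$, because convolution with $\lambda_je^{-\theta\lambda_jt}$ has norm at most $1/\theta$ on $L^2[0,T]$. By \cite[Lemma 1]{LM},
\begin{equation}\label{conc}
\PP_\theta\big(|W-\E_\theta W|>u\big)\leq2\exp\Big(-\frac{cu^2}{\E_\theta W+u}\Big),\qquad W\in\{Q_T,B_T\},\ \theta\in\Theta.
\end{equation}

For a normalization $b>0$, define
\[
\eps:=\frac{\theta_1I(\theta_1)}b-1,\qquad\be:=|\eps|+b^{-1/2},\qquad x:=\theta_1b\,\eps^3.
\]
We consider any sequence of triples $(N,T,b)$ such that
\begin{equation}\label{H}
T\geq T_0,\qquad a\to\infty,\qquad b/a\to1,\qquad N=O(b\be).
\end{equation}
Then $N/a\to0$ and $\eps\to0$. The last condition in \eqref{H} excludes only a leading-order cancellation between $a-b$ and $N/(4\theta_1)$.

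\begin{theorem}\label{main}
Assume \eqref{H}. The following statements hold for both $d_W$ and $d_{TV}$.
\begin{itemize}
\item[(i)] If $\eps\leq b^{-1/2}$, then $\RR(b)\asymp|\eps|+b^{-1/2}$.
\item[(ii)] If $\eps\geq b^{-1/2}$ and $x\to0$, then $\RR(b)\asymp1/(b\eps)$.
\item[(iii)] If $x$ converges to a point of $(\tau_{k-1},\tau_k)$ for some $k\geq2$, then $\RR(b)\asymp\eps^k$.
\item[(iv)] If $x\to+\infty$, then
\[
\log\RR(b)\sim-\frac{\pi^2}{864}\,\theta_1b\,\eps^3\log\frac1\eps.
\]
\end{itemize}
\end{theorem}

We do not treat the borderline cases $x\to\tau_k$, $k\geq2$. The upper bounds are proved in Section 4. The lower bounds rest on the next lemma, which turns a nearly Gaussian estimator into a near counterexample to Marcinkiewicz's theorem. Put
\[
\theta_0=\theta_1+\be^{1/2},\qquad\kappa=(b\theta_0)^{-1/2},\qquad
f_s(z)=\frac{\eps+s}2z^2-\frac\kappa2z^3+\frac{\kappa^2}8z^4.
\]

\begin{lemma}\label{bayes}
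Let $\vartheta$ be an estimator and let $R=\sup_{\theta\in\Theta}\mathrm d(\sqrt{b/\theta}\,(\vartheta-\theta),Z)$. For every $s\in[\be^{5/4},1]$ there is a characteristic function $\chi$ such that, for $|t|\leq1/\kappa$,
\[
\big|\chi(t)-e^{f_s(\ii t)}\big|\leq Ce^{Ct^2}R_s,\qquad
R_s:=R+b^{-1/2}e^{-cbs^2}+e^{-cb\be}.
\]
The constants depend neither on $\vartheta$ nor on $s$.
\end{lemma}

\begin{proof}
Draw $\theta=\theta_0(1+\kappa Z)$ with $Z\sim\mathcal N(0,1)$, and then draw the data from $\PP_\theta$. On the event $\mathcal A=\{|\theta-\theta_0|\leq\be^{1/2}\}$ we have $\theta\in\Theta$, and $\PP(\mathcal A^c)\leq2e^{-cb\be}$. Let $U=(\vartheta-\theta_0)/(\theta_0\kappa)$. We compute $\E e^{\ii t(U-2Z)}$ in two ways.

First we condition on $Z$. Since $U-Z=\sqrt{b/\theta_0}\,(\vartheta-\theta)$, we have on $\mathcal A$
\[
\big|\E[e^{\ii t(U-Z)}\mid Z]-e^{-t^2(1+\kappa Z)/2}\big|\leq C(1+|t|)R.
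\]
For $|t|\leq1/\kappa$, the variable $e^{-t^2(1+\kappa Z)/2}$ has second moment at most $1$. We use the Cauchy-Schwarz inequality on $\mathcal A^c$ and evaluate the Gaussian integral $\E e^{-\ii tZ-t^2(1+\kappa Z)/2}$. This gives
\begin{equation}\label{way1}
\E e^{\ii t(U-2Z)}=e^{-t^2+\ii\kappa t^3/2+\kappa^2t^4/8}+O\big((1+|t|)R+e^{-cb\be}\big).
\end{equation}

Next we condition on the data. By \eqref{lik}, the posterior law of $Z$ is exactly Gaussian, with some mean $\bar Z$ and variance $1/(1+J)$, where $J=\theta_0B_T/b$. Put $V=4/(1+J)-2+\eps$, so that $|V|\leq3$. Then
\[
\E e^{\ii t(U-2Z)}=\E e^{\ii t(U-2\bar Z)-t^2(V+2-\eps)/2}.
\]
Multiplying by $e^{t^2(2-\eps-s)/2}$ and comparing with \eqref{way1}, we obtain
\begin{equation}\label{way2}
\E e^{\ii t(U-2\bar Z)-t^2(V+s)/2}=e^{f_s(\ii t)}+O\big(e^{Ct^2}(R+e^{-cb\be})\big).
\end{equation}

Let $\chi(t)$ be the left side of \eqref{way2} with $V+s$ replaced by its positive part. It is the characteristic function of a mixture of normal laws. The replacement costs at most $Ce^{Ct^2}\E(V+s)_-$.

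On $\mathcal A$, \eqref{info} and \eqref{H} give $\theta I(\theta)/b=1+\eps+O(\be^{3/2})$. Hence, on $\mathcal A$,
\[
|V|\leq4|J-1-\eps|+C\eps^2\leq C\big(|B_T-I(\theta)|/b+\kappa|Z|+\be^{3/2}\big).
\]
By \eqref{conc}, $\PP(|V|>u)\leq Ce^{-cbu^2}+2e^{-cb\be}$ for $\be^{5/4}\leq u\leq3$. Integration over $u\in[s,3]$ shows that $\E(V+s)_-\leq CR_s$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
\emph{Cases (iii) and (iv).} Take $n=k$ in case (iii). In case (iv), take $n=\lceil(1+\eta)\pi^2x/864\rceil$ with $\eta>0$ fixed. By Proposition \ref{tau}, $\liminf\tau_n/x>1$ in both cases. With $s=\be^{5/4}$, the function
\[
F(z)=e^{f_s(\eps z/\kappa)}=\exp\Big(\frac{\theta_0}{\theta_1}\,x\Big(\frac{1+s/\eps}2z^2-\frac12z^3+\frac\eps8z^4\Big)\Big)
\]
satisfies the assumptions of Lemma \ref{stab}(b). We also apply Lemma \ref{interp} to $F$ and $\chi(\eps\,\cdot/\kappa)$, with $h=\sqrt\eps$ and $A=C^n$. This uses Lemma \ref{bayes} only for $t^2\leq4\eps^3/\kappa^2\leq Cn$. Comparing the two conclusions gives
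\[
c^n\leq C^n\Big(\eps^{-n}\big(R+e^{-cb\eps^{5/2}}\big)+\eps^{n/2}\Big).
\]
Since $\eps\to0$ and $b\eps^{5/2}\asymp n\eps^{-1/2}$, we conclude that $R\geq(c\eps)^n$. In case (iv), take logarithms and let $\eta\downarrow0$.

\emph{Cases (i) and (ii).} Suppose first that $b\be^3\to0$. Take $s=L\be$ with a constant $L\geq2$, so that $\kappa\leq Cs$ and $s\to0$. Let $W$ have characteristic function $\chi$. Expanding $e^{f_s(\ii t)}$ at $t=1$ and $t=2$ gives
\begin{align*}
|\E[\sin W(1-\cos W)]|&=\big|\operatorname{Im}\big(\chi(1)-\tfrac12\chi(2)\big)\big|\geq\kappa-CR_s,\\
\E\sin^2W&=\tfrac12\big(1-\Re\chi(2)\big)\leq C(s+R_s),\\
\E(1-\cos W)^2&=\tfrac32-2\Re\chi(1)+\tfrac12\Re\chi(2)\leq C(s^2+R_s).
\end{align*}
By the Cauchy-Schwarz inequality, either $R_s\geq c\kappa$ or $\kappa^2\leq Cs(s^2+R_s)$. As $s^3=o(\kappa^2)$, both alternatives give $R_s\geq c/(bs)$, with $c$ independent of $L$. Since $s\sqrt b\geq L$, the last two terms of $R_s$ are absorbed when $L$ is large. Thus $R\geq c/(b\be)$. This proves (ii), and also (i) when $\eps\sqrt b$ is bounded.

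If $\eps\sqrt b\to-\infty$, take $s=\be^{5/4}$ and $t=1$. From $|\chi(1)|\leq1$ we get $e^{-(\eps+s)/2}\leq1+C(R+b^{-1/2})$, so $R\geq c|\eps|$. Case (i) follows by passing to subsequences.
\end{proof}

We now specialize to $b=a$ and $b=b_*$. Put
\[
\ell=\frac{\Omega_{d-1}|\partial G|}{4(\Omega_d|G|)^{1-1/d}},\qquad
c_G=\frac{2\alpha(d+2\alpha)}{d(d+2\alpha-1)}\,\ell,\qquad
c_T=\frac{d+2\alpha}{2d\,\theta_1T\bar\sigma^\alpha},
\]
where $\Omega_0=1$ and $|\partial G|=2$ if $d=1$. Let $c_*=c_G$ if $\alpha>1/2$ and $c_*=c_G-c_T$ if $\alpha=1/2$. Finally let
\[
K=\frac{d\,\bar\sigma^\alpha}{2d+4\alpha}\,\theta_1T\,c_*^3.
\]

\begin{corollary}\label{cor}
As $N\to\infty$ and/or $T\to\infty$, with $T\geq T_0$,
\[
\RR(a)\asymp\frac1{TN^{2\alpha/d}}+\frac1{\sqrt T\,N^{\alpha/d+1/2}}.
\]
For fixed $T$ and $N\to\infty$, the Weyl normalization behaves as follows.
\begin{itemize}
\item If $\alpha<1/2$, or $\alpha=1/2$ and $c_*<0$, or $d=1$ and $\alpha<1$, then $\RR(b_*)\asymp N^{-2\alpha/d}$.
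\item If $\alpha\geq1/2$, $c_*>0$ and $d+2\alpha=3$, then $\RR(b_*)\asymp N^{-k/d}$ whenever $\tau_{k-1}<K<\tau_k$.
\item If $\alpha\geq1/2$, $c_*>0$ and $d+2\alpha>3$, then
\[
\log\RR(b_*)\sim-\frac{\pi^2K}{864\,d}\,N^{(d+2\alpha-3)/d}\log N.
\]
\end{itemize}
\end{corollary}

\begin{proof}
For $b=a$, \eqref{info} gives $-\eps\asymp N/a$, so Theorem \ref{main}(i) applies. For $b=b_*$, Lemma \ref{weyl} in the Appendix and \eqref{info} give
\[
\eps=(c_G+o(1))N^{-1/d}-(c_T+o(1))N^{-2\alpha/d}.
\]
Hence \eqref{H} holds in every listed case. If $\alpha\geq1/2$ and $c_*>0$, then $x\sim KN^{(d+2\alpha-3)/d}$. The first item follows from (i) and (ii), the second from (iii), and the third from (iv).
\end{proof}

To compare with the MLE, let $\alpha>1/2$. The right side of \eqref{DA} is then $o(N^{-1/d})$, whereas $d_W(\sqrt{b_*/a}\,Z,Z)\asymp N^{-1/d}$ by Lemma \ref{weyl}. Under the Weyl normalization, the MLE is therefore at distance of exact order $N^{-1/d}$ from $Z$. This boundary term is missing from \cite[Corollary 5 and Example 6]{DA}.

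\begin{example}\label{ex}
Let $\alpha=1$, let $T$ be fixed, and take $G=(0,\pi)$. We are comparing $\sqrt TN^{3/2}(\vartheta-\theta)$ with $\mathcal N(0,6\theta)$, and $K=9\theta_1T/16$. The MLE has rate $N^{-1}$, while
\[
\RR(b_*)\asymp\left\{
\begin{array}{ll}
N^{-2}&\mbox{if }\ 0<\theta_1T<8,\\[1mm]
N^{-3}&\mbox{if }\ 8<\theta_1T<16+8\sqrt7,\\[1mm]
N^{-k}&\mbox{if }\ \frac{16}9\tau_{k-1}<\theta_1T<\frac{16}9\tau_k.
\end{array}\right.
\]
The exponent is asymptotic to $\pi^2\theta_1T/1536$ for large $\theta_1T$. If instead $G$ is a planar domain, the MLE has rate $N^{-1/2}$, while
\[
\log\RR(b_*)\sim-\frac{\pi^{3/2}}{5832}\,\theta_1T\,\frac{|\partial G|^3}{|G|^{5/2}}\,\sqrt N\log N.
\]
\end{example}

\section{A corrected first passage estimator}

We prove the upper bounds in Theorem \ref{main}. All estimates are uniform in $\theta\in\Theta$. To treat both distances at once, we write
\[
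\mathrm d_*(W,W')=\sup_f|\E f(W)-\E f(W')|,
\]
where $f$ runs over the Borel functions with $f(0)=0$ and $|f(u)-f(u')|\leq1+|u-u'|$. It suffices to bound $\mathrm d_*(\sqrt b\,(\vartheta-\theta),\sqrt\theta Z)$.

The construction uses auxiliary randomness, which the data can supply. Under $\PP_0$, the signs of the excursions of $v_1$ completed before time $T$, ordered by length, form an infinite sequence of independent fair signs. They are independent of $(|v_j|)_{j\leq N}$. The processes $\xi$ and $B$, and hence the density \eqref{lik}, depend only on $(|v_j|)_{j\leq N}$. The same independence therefore holds under every $\PP_\theta$.

\subsection{The first passage estimator}

Put
\[
a'=a(1-\be^{5/4}),\qquad\beta=\frac N{4a},\qquad\mu=\theta+\beta,\qquad q=\frac b{a'},\qquad g=\frac q{\sqrt b}.
\]
By \eqref{info} and \eqref{H},
\begin{equation}\label{q}
\beta=O(\be),\qquad1-q=\eps+\beta/\theta_1+o(\be).
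\end{equation}
Let the modes run for all times, and define
\[
S=\inf\{t:\ \xi_t+\beta B_t=a'\},\qquad m=a'/B_S,\qquad X=\sqrt b\,(m-\mu).
\]

\begin{lemma}\label{passage}
We have $\PP_\theta(S>T)\leq Ce^{-cb\be^{3/2}}$. For $\Re z<1/(2g)$,
\begin{equation}\label{M}
M(z):=\E_\theta e^{zX}=(1-2gz)^{-1/2}\exp\Big(\frac{\mu a'}2\big(1-\sqrt{1-2gz}\big)^2\Big).
\end{equation}
If $1\leq n=o(b)$, then
\begin{equation}\label{Gamma}
|M(z)|\leq\Gamma(z):=C^n(1+|z|^2/n)^{-n-1}\qquad\text{for }|\Re z|\leq2\sqrt n.
\end{equation}
The functions $e^{\theta z^2/2}$ and $e^{z^2/2}$ also satisfy \eqref{Gamma}.
\end{lemma}

\begin{proof}
If $S>T$, then $Q_T-\beta B_T>a\be^{5/4}$. By \eqref{info} and the choice of $\beta$, the mean of the left side is at most $\beta N/(4\theta^2)=O(b\be^2)$. So either $Q_T$ deviates from its mean by $cb\be^{5/4}$, or $B_T$ deviates from its mean by $cb\be^{1/4}$. Since $\E_\theta Q_T=O(b\be)$ and $\E_\theta B_T=O(b)$, the first claim follows from \eqref{conc}.

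We have $B_\infty=\infty$ almost surely. By the Dambis-Dubins-Schwarz theorem, $B_S$ is the time at which a Brownian motion with drift $\mu$ first hits $a'$. Its density is $a'(2\pi t^3)^{-1/2}e^{-(a'-\mu t)^2/(2t)}$. Multiplication by $e^{z\sqrt b\,a'/t}$ gives a multiple of the same density with $a'$ replaced by $a'\sqrt{1-2gz}$. This yields \eqref{M} for real $z$, and then for complex $z$ by analytic continuation.

For real $|s|\leq2\sqrt n$, we have $M(s)\leq C^n$ and $1-2gs\in[1/2,2]$. Moreover $\Re\sqrt{A+\ii u}-\sqrt A\geq c\log(1+u^2)$ for $A\in[1/2,2]$ and $u\in\R$. Together with Bernoulli's inequality, this gives
\[
|M(s+\ii t)|\leq M(s)(1+4g^2t^2)^{-cb}\leq C^n(1+ct^2/n)^{-n-1},
\]
which implies \eqref{Gamma}. For the Gaussian functions, use $e^u\geq(1+u/(n+1))^{n+1}$ for $u\geq0$.
\end{proof}

Our estimator is
\[
\vartheta=m-\beta+D/\sqrt b\quad\text{if }S\leq T,\qquad\vartheta=\theta_1\quad\text{otherwise},
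\]
where the correction $D$, specified below, depends on $m$ and on the auxiliary randomness and satisfies $\E D^2\leq C$. On $\{S\leq T\}$ we have $\sqrt b\,(\vartheta-\theta)=X+D$. By the Cauchy-Schwarz inequality, the event $\{S>T\}$ contributes at most $C\sqrt b\,e^{-cb\be^{3/2}}$ to $\mathrm d_*$. As $b\be^{3/2}\geq b^{1/4}$ and $\be^{3/2}\gg\be^3\log(1/\be)$, this is negligible in all four cases. It remains to bound $\mathrm d_*(X+D,\sqrt\theta Z)$.

We use the following consequence of Fourier inversion and a shift of the contour. Let $\varrho\in L^1(\R)$, and suppose that $\hat\varrho(z)=\int e^{zu}\varrho(u)\,du$ extends analytically from the imaginary axis to the strip $|\Re z|\leq\sqrt n$. Then
\begin{equation}\label{inv}
|\hat\varrho(z)|\leq\frac A{1+|z|^2/n}\ \text{ on the strip}\quad\Longrightarrow\quad|\varrho(u)|\leq A\sqrt n\,e^{-\sqrt n|u|}\ \text{ a.e.}
\end{equation}

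\begin{proof}[Proof of the upper bound in case (i)]
Take $D=0$ and $n=2$. By \eqref{q} and \eqref{M}, $\log M(z)=\theta z^2/2+O(\be(1+|z|)^3)$ for $|z|\leq\be^{-1/3}$. For larger $|z|$ we use \eqref{Gamma}. Hence, on the whole strip,
\[
|M(z)-e^{\theta z^2/2}|\leq C\be(1+|z|)^3\Gamma(z).
\]
By \eqref{inv}, $\mathrm d_*(X,\sqrt\theta Z)\leq C\be$.
\end{proof}

\subsection{The correction}

From now on $\eps\geq b^{-1/2}$, so $\be\leq2\eps$. Take $n=2$ in case (ii) and $n=k$ in case (iii). In case (iv), take $n=\lfloor(1-\eta)\pi^2x/864\rfloor$ with $\eta\in(0,1)$ fixed. Put $r=\max(\eps\sqrt b,b^{1/6})$. In all three cases,
\[
n\asymp r^3/\sqrt b,\qquad\sqrt n=o(r),\qquad r=o(\sqrt b).
\]
For $y\in\R$, define
\[
\omega(\zeta)=\zeta+\frac{\zeta^2}{2\sqrt b},\qquad
\Lambda(\zeta)=\frac{\zeta^2-q\omega(\zeta)^2}2,\qquad
F_y(\zeta)=(1-g\omega(\zeta))\,e^{y\Lambda(\zeta)-\Lambda(\zeta)^2/(2b)-\beta\zeta^2/2}.
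\]
These functions do not depend on $\theta$. Let $m'=m+Z'/\sqrt b$, with an independent $Z'\sim\mathcal N(0,1)$. The next lemma shows that $X+D$ would be exactly Gaussian if $D$ could have conditional moment generating function $F_{m'}$. Conditioning on $m'$ instead of $m$ will spare us any smoothness requirement on the dependence of the correction on the data.

\begin{lemma}\label{exact}
Let $|\zeta|\leq r$ and $|\Re z|\leq\sqrt n$, and put $\mathcal G(z,\zeta)=\E_\theta[e^{zX}F_{m'}(\zeta)]$. After enlarging the constant in $\Gamma$, we have
\[
|F_y(\zeta)|\leq e^{Cn(1+|y|)},\qquad|\mathcal G(z,\zeta)|\leq\Gamma(z),\qquad
\mathcal G(z,z)=e^{\theta z^2/2}\ \text{ if }|z|\leq r.
\]
\end{lemma}

\begin{proof}
By \eqref{q}, $|\Lambda(\zeta)|+\beta|\zeta|^2\leq C(\eps r^2+r^3/\sqrt b)\leq Cn$. Also $g\omega(\zeta)=o(1)$. This gives the first bound. Since $m'=\mu+(X+Z')/\sqrt b$,
\[
\mathcal G(z,\zeta)=(1-g\omega(\zeta))\,e^{\mu\Lambda(\zeta)-\beta\zeta^2/2}\,M\big(z+\Lambda(\zeta)/\sqrt b\big).
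\]
The shift $\Lambda/\sqrt b$ is $o(\sqrt n)$, so the second bound follows from \eqref{Gamma}. For $\zeta=z$ we have
\[
1-2g\big(z+\Lambda/\sqrt b\big)=(1-g\omega)^2.
\]
By \eqref{M}, the last factor of $\mathcal G(z,z)$ is $(1-g\omega)^{-1}e^{\mu q\omega^2/2}$. Therefore $\mathcal G(z,z)=e^{(\mu-\beta)z^2/2}$.
\end{proof}

We now realize the first $2n-1$ moments of $F_y$ by a probability measure. Let $\Theta'=[\theta_1-\sqrt\eps,\theta_2+\sqrt\eps]$.

\begin{lemma}\label{nu}
There is a measurable family of probability measures $(\nu_y)_{y\in\Theta'}$ such that $\int v^j\,d\nu_y=F_y^{(j)}(0)$ for $j<2n$, and
\[
\mathfrak m:=\sup_{y\in\Theta'}\int\frac{v^{2n}}{(2n)!}\,d\nu_y\leq
\left\{\begin{array}{ll}
C/(b\eps)&\text{in case (ii)},\\
C^nr^{-2n}&\text{in cases (iii) and (iv)}.
\end{array}\right.
\]
\end{lemma}

\begin{proof}
With $p_y=y(1-q)-\beta$, we have
\begin{equation}\label{logF}
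\log F_y(\zeta)=\frac{p_y}2\zeta^2-\frac{yq}{2\sqrt b}\zeta^3-\frac{yq}{8b}\zeta^4-\frac{\Lambda^2}{2b}+\log(1-g\omega).
\end{equation}
By \eqref{q}, $p_y=y\eps+\beta(y/\theta_1-1)+o(\eps)$. Hence $(1-o(1))y\eps\leq p_y\leq C\eps$, uniformly on $\Theta'$.

In case (ii), the first three cumulants satisfy $\kappa_1=O(b^{-1/2})$, $\kappa_2\asymp\eps$ and $\kappa_3=O(b^{-1/2})$. The two-point law with these cumulants has fourth central moment $\kappa_2^2+\kappa_3^2/\kappa_2\leq C/(b\eps)$. This gives the claim.

In the other two cases, put
\[
r_y=\sqrt b\,p_y/y\asymp r,\qquad x_y=bp_y^3/y^2\asymp n,\qquad\tilde F(z)=F_y(r_yz).
\]
Then $x_y\geq(1-o(1))x$, so $\limsup\tau_{n-1}/x_y<1$; in case (iv) this uses Proposition \ref{tau}. For $\zeta=r_yz$ with $z$ in a fixed disc, the last three terms of \eqref{logF} are $O(n\eps)$. Thus $x_y^{-1}\log\tilde F\to(z^2-z^3)/2$ on every disc.

Lemma \ref{stab}(a) gives $H_{n-1}(\tilde F)\succeq c^n\II$. The bound is uniform in $y$, since we may apply the lemma to the values of $y$ that minimize the smallest eigenvalue. By Cauchy's estimates, the entries of $H_n(\tilde F)$ are bounded by $C^n$. By \eqref{gauss}, the Gauss quadrature of $\tilde F$ has $2n$-th moment at most $(n!)^2C^n$. We let $\nu_y$ be its image under $v\mapsto v/r_y$.
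\end{proof}

For $y\notin\Theta'$, let $\nu_y$ be the point mass at $0$. Given $(m,Z')$, we draw $D$ from $\nu_{m'}$. Then $\E D^2\leq C$, as required.

\begin{proof}[Proof of the upper bounds in cases (ii)--(iv)]
Let $\varrho_X$ and $\varphi$ be the densities of $X$ and $Z'$. We differentiate their inversion integrals and use \eqref{Gamma} as in \eqref{inv}. This shows that their derivatives of order $j\leq2n$ are bounded by $C^nn^{j/2}e^{-\sqrt n|u|}$. By Leibniz's rule, the density $\varrho(u,u')=\varrho_X(u)\varphi(u'-u)$ of $(X,X+Z')$ satisfies
\begin{equation}\label{smooth}
|\partial_u^j\varrho(u,u')|\leq C^nn^{j/2}e^{-\sqrt n(|u|+|u'-u|)},\qquad j\leq2n.
\end{equation}
Write $y=\mu+u'/\sqrt b$ and define
\[
\varrho^\sharp(u)=\sum_{j<2n}\frac{(-1)^j}{j!}\int\partial_u^j\varrho(u,u')\,F_y^{(j)}(0)\,du'.
\]
This function is integrable, because $n/\sqrt b=o(\sqrt n)$ and Lemma \ref{exact} gives
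\begin{equation}\label{Fj}
|F_y^{(j)}(0)|/j!\leq C^nr^{-j}e^{Cn|u'|/\sqrt b}.
\end{equation}
We compare $\varrho^\sharp$ with both laws. Let $f$ be a test function for $\mathrm d_*$.

\emph{Comparison with the Gaussian law.} Expand $\mathcal G(z,\zeta)=\sum_j\mathcal G_j(z)\zeta^j$. Lemma \ref{exact} gives $|\mathcal G_j(z)|\leq\Gamma(z)r^{-j}$, and integration by parts gives $\widehat{\varrho^\sharp}(z)=\sum_{j<2n}\mathcal G_j(z)z^j$. If $|z|\leq r/2$, the full series sums to $e^{\theta z^2/2}$, and we bound its tail. If $|z|>r/2$, we bound the finite sum and $e^{\theta z^2/2}$ separately. In both cases, for $|\Re z|\leq\sqrt n$,
\[
\big|\widehat{\varrho^\sharp}(z)-e^{\theta z^2/2}\big|\leq3\Gamma(z)\Big(\frac{2|z|}r\Big)^{2n}\leq\frac{(Cn/r^2)^n}{1+|z|^2/n}.
\]
By \eqref{inv}, $\big|\int f\varrho^\sharp-\E f(\sqrt\theta Z)\big|\leq(Cn/r^2)^n$.

\emph{Comparison with the law of $X+D$.} Put $\phi_{u'}(v)=\int f(u+v)\varrho(u,u')\,du$. For $1\leq j\leq2n$ and every $v$, \eqref{smooth} gives
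\[
|\phi_{u'}^{(j)}(v)|=\Big|\int\big(f(u+v)-f(v)\big)\partial_u^j\varrho(u,u')\,du\Big|\leq C^nn^{j/2}e^{-\sqrt n|u'|/2}.
\]
Moreover,
\[
\E f(X+D)-\int f\varrho^\sharp=\int\Big(\int\phi_{u'}\,d\nu_y-\sum_{j<2n}\frac{\phi_{u'}^{(j)}(0)}{j!}F_y^{(j)}(0)\Big)du'.
\]
By Taylor's formula and Lemma \ref{nu}, the region $y\in\Theta'$ contributes at most $(Cn)^n\mathfrak m$. In the complementary region, the term $j=0$ cancels and $|u'|\geq\sqrt{b\eps}/2$. By \eqref{Fj}, that region contributes at most $C^ne^{-c\sqrt{nb\eps}}$.

Combining the two comparisons, we obtain
\[
\mathrm d_*(X+D,\sqrt\theta Z)\leq(Cn)^n\big(\mathfrak m+r^{-2n}\big)+C^ne^{-c\sqrt{nb\eps}}.
\]
In case (ii), $r^{-4}\leq b^{-2/3}\leq1/(b\eps)$, so the right side is $O(1/(b\eps))$. In cases (iii) and (iv), $n/r^2\asymp\eps$ and $\sqrt{nb\eps}\asymp n/\eps$, so it is at most $(C\eps)^n$. In case (iv), take logarithms and let $\eta\downarrow0$. This completes the proof of Theorem \ref{main}.
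\end{proof}

\section{Appendix}

The proof of Proposition \ref{tau} uses three facts of weighted potential theory. Let $\mathcal Q$ be convex and $C^1$ on $\R$, with at least linear growth at $\pm\infty$.
\begin{itemize}
\item[(P1)] The support of the equilibrium measure of $\mathcal Q$ is an interval $[l,l']$. If $Y$ has the arcsine law on this interval, then $\E\mathcal Q'(Y)=0$ and $\E[Y\mathcal Q'(Y)]=1$ \cite[Section IV.1]{ST}.
\item[(P2)] Let $\mathcal U$ be $\mathcal Q$ plus the logarithmic potential of that measure, minus the modified Robin constant. Then $\mathcal U\leq0$ on $[l,l']$ and $\mathcal U\geq0$ outside. Every polynomial $P$ of degree at most $n$ satisfies $|P|e^{-n\mathcal Q}\leq e^{-n\mathcal U}\max_{[l,l']}|P|e^{-n\mathcal Q}$ \cite[Theorems I.1.3 and III.2.1]{ST}.
\item[(P3)] Every continuous function on $\R$ that vanishes outside $[l,l']$ is the uniform limit of a sequence $P_ne^{-n\mathcal Q}$ with $\deg P_n\leq n$ \cite{To}.
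\end{itemize}
The function $\mathcal U$ is strictly convex on each side of $[l,l']$ and tends to $0$ at the endpoints. Hence $\mathcal U(y)\geq c(1+|y|)$ outside any fixed neighbourhood of $[l,l']$.

\begin{proof}[Proof of Proposition \ref{tau}]
Fix $\nu>0$. Put $A=n/\nu$ and $w_A(y)=\Ai(A^{2/3}y)e^{Ay}$. The classical formula $\int\Ai(u)e^{su}\,du=e^{s^3/3}$, valid for $\Re s>0$, gives
\[
\int e^{Azy}w_A(y)\,dy=A^{-2/3}e^{A(1+z)^3/3},\qquad|z|<1.
\]
By \eqref{scale} with $p=2A$ and $p'=-2A/3$,
\begin{equation}\label{airy}
\tau_n\leq18A\quad\Longleftrightarrow\quad\int P^2w_A\geq0\ \text{ for every real polynomial $P$ with }\deg P\leq n.
\end{equation}
Let $W(y)=\frac23y_+^{3/2}-y$ and $\mathcal Q=W/(2\nu)$. The standard bounds on the Airy function give
\begin{equation}\label{env}
|w_A|\leq Ce^{-2n\mathcal Q}\ \text{ on }\R,\qquad
w_A(y)\geq c(1+A^{2/3}y)^{-1/4}e^{-2n\mathcal Q(y)}\ \text{ for }y\geq0.
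\end{equation}
We show that the sign in \eqref{airy} is decided by whether $[l,l']$ reaches the half-line $y<0$, where $w_A$ oscillates.

\emph{Step 1: $l>0$ if $\nu<\pi^2/48$, and $l<0$ if $\nu>\pi^2/48$.} By (P1), $\E W'(Y)=0$ and $\E[YW'(Y)]=2\nu$. The first equation forces $l'>1$. For the arcsine law on $[0,L]$,
\[
\E Y^{1/2}=\frac{2\sqrt L}\pi,\qquad\E Y=\frac L2,\qquad\E Y^{3/2}=\frac{4L^{3/2}}{3\pi}.
\]
So $[0,\pi^2/4]$ solves both equations with $2\nu=\pi^2/6-\pi^2/8$, that is, with $\nu=\pi^2/48$.

Consider two distinct intervals that solve the first equation, and couple their arcsine variables by an increasing affine map. Since $W'$ is nondecreasing, and strictly increasing on $(0,\infty)$, neither variable can dominate the other. Thus one interval lies in the interior of the other. The variable of the larger one is $\tilde Y=y_*+\rho(Y-y_*)$ for some $y_*$ and some $\rho>1$. By monotonicity of $W'$,
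\[
\E[\tilde YW'(\tilde Y)]=\rho\,\E[(Y-y_*)W'(\tilde Y)]\geq\rho\,\E[(Y-y_*)W'(Y)]=\rho\,\E[YW'(Y)].
\]
The larger interval therefore has the larger $\nu$, which proves the claim.

\emph{Step 2: $\nu<\pi^2/48$.} Normalize $P$ so that $\max_{[l,l']}|P|e^{-n\mathcal Q}=1$. Choose an interval $J\subset[l,l']$ of length $1/n$ that contains a maximum point. On $J$, the weight $e^{-n\mathcal Q}$ varies by a bounded factor. Expansion in Legendre polynomials gives $\int_JP^2\geq|J|(n+1)^{-2}\max_JP^2$. By \eqref{env}, $\int_0^\infty P^2w_A\geq cn^{-4}$. Since $l>0$, (P2) gives $\int_{-\infty}^0P^2|w_A|\leq Ce^{-cn}$. By \eqref{airy}, $\tau_n\leq18n/\nu$ for large $n$. In particular, every $\tau_n$ is finite.

\emph{Step 3: $\nu>\pi^2/48$.} Now $l<0<l'$. By (P3), there are polynomials $P_n$ of degree at most $n$ such that $|P_n|e^{-n\mathcal Q}\leq2$ on $\R$ and $P_ne^{-n\mathcal Q}\geq1/2$ on a fixed neighbourhood of $0$. Put $y_n=-3A^{-2/3}$ and $h=A^{-2/3}/2$. Since $\Ai<0$ on $[-7/2,-5/2]$, we have $P_n^2w_A\leq-c$ for $|y-y_n|\leq h$.

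Let $j=\lfloor n^{5/6}\rfloor$ and $L=|l|+l'+2$. With $\mathsf T_j$ the Chebyshev polynomial of degree $j$, define
\[
q_n(y)=\mathsf T_j\Big(1+\frac{h^2-(y-y_n)^2}{L^2}\Big).
\]
For $|y-y_n|\leq h/2$, we have $q_n\geq\frac12e^{cjh}\geq\frac12e^{cn^{1/6}}$. For $h\leq|y-y_n|\leq L$, we have $|q_n|\leq1$. For $|y-y_n|>L$, we have $|q_n|\leq(C|y|)^{2j}$, while $|P_n|e^{-n\mathcal Q}\leq2e^{-cn|y|}$ by (P2). Consequently, for large $n$,
\[
\int(P_nq_n)^2w_A\leq-cn^{-2/3}e^{cn^{1/6}}+C<0.
\]
By \eqref{airy}, applied in degree $n+2j$, we get $\tau_{n+2j}>18n/\nu$.

The sequence $(\tau_n)$ is nondecreasing and $j=o(n)$. Letting $\nu\to\pi^2/48$ in Steps 2 and 3 gives $\tau_n/n\to864/\pi^2$.
\end{proof}

\begin{lemma}\label{weyl}
As $N\to\infty$, we have $a/b_*=1+(c_G+o(1))N^{-1/d}$.
\end{lemma}

\begin{proof}
For $d=1$, this follows from $\delta_j=\pi j/|G|$ and
\[
\sum_{j\leq N}j^{2\alpha}=\frac{N^{2\alpha+1}}{2\alpha+1}+\Big(\frac12+o(1)\Big)N^{2\alpha}.
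\]
Let $d\geq2$, and put $\mathsf n(u)=\#\{j:\delta_j^2\leq u\}$ and $\mathsf n_0(u)=(u/\bar\sigma)^{d/2}-\ell(u/\bar\sigma)^{(d-1)/2}$. Frank and Larson \cite[Theorem 1.1]{FL} proved, for every bounded Lipschitz domain, that
\[
\int_0^s(\mathsf n-\mathsf n_0)(u)\,du=o(s^{(d+1)/2}).
\]
Integration by parts then gives
\[
\sum_j(s^\alpha-\lambda_j)_+=\int_0^s\alpha u^{\alpha-1}\mathsf n(u)\,du
=\frac{2\alpha s^\alpha}{d+2\alpha}\Big(\frac s{\bar\sigma}\Big)^{d/2}
-\frac{2\alpha(\ell+o(1))s^\alpha}{d+2\alpha-1}\Big(\frac s{\bar\sigma}\Big)^{(d-1)/2}.
\]
Now $\sum_{j\leq N}\lambda_j=\sup_s\big(Ns^\alpha-\sum_j(s^\alpha-\lambda_j)_+\big)$, and the supremum is attained at $s=\delta_N^2$. If only the leading term of the expansion is kept, it is attained at $s_N=\bar\sigma N^{2/d}\sim\delta_N^2$. Evaluating at $s_N$ for a lower bound and at $\delta_N^2$ for an upper bound, we find
\[
\sum_{j\leq N}\lambda_j=\frac d{d+2\alpha}Ns_N^\alpha+\frac{2\alpha(\ell+o(1))}{d+2\alpha-1}N^{1-1/d}s_N^\alpha.
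\]
The first term equals $2b_*/T$, and the lemma follows.
\end{proof}

\end{document}
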